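# A Single Uplift Tree Can Learn Many Treatments at the Two-Treatment Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree algorithms for uplift modeling serve all treatments with one partition of the feature space. If every treatment has its own effect modifiers, this partition seems to need all of them at once, and each new treatment should worsen the curse of dimensionality. We prove that splitting for the decision avoids this curse, whereas splitting for the treatment effects does not. Suppose that treatment costs are generic and that the difference between any two of $K$ treatments is a Lipschitz function of at most $r$ features. Then a single tree that maximizes the penalized estimated response has regret $O(n^{-2/(r+2)})$, for every $K$, every baseline response and every feature distribution. This is the minimax rate for two treatments. For uniform features and under a marginal-signal condition, a greedy variant of Contextual Treatment Selection attains it up to a logarithm, in nearly linear time. In contrast, honest forests with populated leaves whose splits only compare treatment effects have regret $\Omega(n^{-8/(Kr)})$, even when the effects are linear.

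## I. Introduction

Consider a retailer that can send each customer one of several offers. The appeal of free shipping depends on the distance to a store, the appeal of a discount on income, and the appeal of loyalty points on past visits. The retailer runs a randomized experiment and wants one segmentation of its customers, with one offer per segment. Any two offers can be compared using a few features, but the menu as a whole involves many.

There are two ways to grow such a segmentation. Causal trees and forests [3], [4] look for splits across which the treatment effects differ. The Contextual Treatment Selection (CTS) algorithm of Zhao, Fang and Simchi-Levi [1] looks for splits that raise the expected response. In [2], those authors argue that choosing among many treatments is a different problem from estimating effects, and they give a consistency theorem for an honest variant called UCTS. Their argument relies on forced random splits and never uses the splitting criterion. It therefore leaves open what is gained by splitting for the decision.

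Criteria of this kind are also used in [5], [6] and [7]. The experiments in [7] show that they produce much smaller trees. The theory of policy learning [8], [9] compares a learned rule with the best rule in a fixed class, such as trees of a given depth, and does not say how good that best tree is. Minimax rates are known for optimized classification and regression trees [10], [11], [12], and for greedy CART under structural conditions [13]. Applied to the vector of treatment effects, such results give an exponent governed by the total number of effect modifiers. The bandit algorithm of [15] eliminates inferior arms as it descends a tree, but it refines all coordinates together. We know of no earlier result showing that the exponent of a single tree is determined by pairs of treatments.

We prove such a result. Suppose each pairwise contrast depends on at most $r$ features, so that up to $Kr/2$ features matter in total.

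- A tree needs only $O(\varepsilon^{-(r-1)/2})$ leaves, on average over costs, to have regret $\varepsilon$ (Theorem 1).
- Maximizing the penalized CTS objective over trees gives the minimax regret $n^{-2/(r+2)}$ (Theorems 2 and 4).
- A greedy algorithm, Amplified Contextual Treatment Selection (ACTS), attains this rate up to a logarithm under a marginal-signal condition (Theorem 3).
- Trees that split only for effects can need $\varepsilon^{-Kr/4}$ leaves, and averaging them into an honest forest does not remove $K$ from the exponent (Theorem 5).

The upper bounds rest on a balance between two quantities. Deciding among $m$ nearly tied treatments involves at most $mr/2$ features, while an $m$-way tie within $u$ has probability $O(u^{m-1})$. As a result, the regions where three or more treatments compete never dominate the regret.

Our results concern exponents, and our constants grow at least exponentially in $K$. The separation concerns methods with a shared partition. It does not apply to a method that fits a separate model to each pair of treatments and gives up the single segmentation.

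Section II describes the algorithms and Section III gives two examples. Section IV states the results, Section V concludes, and Section VI contains the proofs.

### A. Notations

We observe $n\ge2$ independent copies $(\mathbf X^{(i)},T^{(i)},Y^{(i)})$ of $(\mathbf X,T,Y)$.

- The feature vector $\mathbf X\in[0,1]^d$ has law $P_X$.
- The treatment $T\in\{1,\dots,K\}$ is independent of $\mathbf X$, with known probabilities $p_t\ge p>0$.
- The response satisfies $Y\in[0,1]$, and $\mu_t(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x,T=t]$.
- Treatment $t$ has a known cost $c_t\in[0,4]$ and net response $m_t=\mu_t-c_t$. The setting of [2] is $\mathbf c=0$.

The *contrasts* are $\tau_{st}=\mu_s-\mu_t$. The *gap* of treatment $t$ is $\Delta_t=\max_s m_s-m_t$, and the sorted gaps are $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}\le5$. The regret of a treatment rule $h$ is
$$\mathcal R(h)=\int\Delta_{h(\mathbf x)}(\mathbf x)\,dP_X(\mathbf x).$$
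Since gaps are bounded, vanishing expected regret implies $L^2$ consistency in the sense of [2].

A box $\phi$ has side lengths $w_j$ and volume $|\phi|$. It is *cut* in coordinate $j$ if $w_j<1$. Its two halves along $j$ are $\phi_j^-$ and $\phi_j^+$, and $\bar g(\phi)$ is the Lebesgue average of $g$ over $\phi$. *Dyadic* boxes arise from the unit cube by repeated halving. A *dyadic tree* $h$ uses only such splits and assigns one treatment to each of its $|h|$ leaves.

The letter $C$ denotes constants that depend only on $K,r,p$ and the parameters $\rho,A,a$ introduced below. They never depend on $n$ or $d$.

## II. Algorithm

### A. Splitting Criteria

Let $\hat y_t(\phi)$ be the mean response of the samples in $\phi$ with treatment $t$, or $0$ if there are none. Put $\hat v_t(\phi)=\hat y_t(\phi)-c_t$. For an *amplification factor* $A\ge1$, the score for halving $\phi$ along $j$ is
$$\hat G_j(\phi)=\frac12\sum_{\pm}\max_t\Big\{\hat v_t(\phi)+A\big[\hat v_t(\phi_j^\pm)-\hat v_t(\phi)\big]\Big\}-\max_t\hat v_t(\phi).\tag{1}$$
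We write $\hat G=\max_j\hat G_j$.

For $A=1$, this is the CTS gain of a split into two equally likely halves. As $A\to\infty$, the costs disappear from $\hat G_j/A$, which then measures only heterogeneity. An intermediate $A$ measures heterogeneity among the treatments that could still win in $\phi$. Frazier and Powell [20] use a related device, valuing a measurement as if it were repeated.

### B. Termination Rules

Define
$$\nu(\phi)=\sqrt{\frac{10\log(nd)}{np\,|\phi|}},\qquad \epsilon(\phi)=2A\,\nu(\phi).$$
A node is terminal if $\hat G(\phi)\le2\epsilon(\phi)$. Stopping at the noise level is analyzed for CART in [13].

We always have $\hat G\le A$, so a node is split only if $\nu(\phi)<1/4$. The tree therefore has depth $O(\log n)$ and $O(1+np)$ nodes. For $n\ge K$ it is built in time $O(nd\log n)$.

### C. Treatment Assignment

Each node records a treatment $\hat t(\phi)\in\arg\max_t\hat v_t(\phi)$ and a *certificate*
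$$U(\phi)=4\hat G(\phi)+6\epsilon(\phi).$$
We will show that $U(\phi)$ bounds the gap of $\hat t(\phi)$ at every point of $\phi$. A leaf inherits the treatment of the node on its path with the smallest certificate.

### D. Algorithm

> **Algorithm 1: Amplified Contextual Treatment Selection**
>
> **Input:** the data, the costs, $p$ and $A$.
>
> **Training:** starting from $\phi=[0,1]^d$,
> 1. Compute $\hat G_1(\phi),\dots,\hat G_d(\phi)$, $\hat t(\phi)$ and $U(\phi)$.
> 2. If $\hat G(\phi)>2\epsilon(\phi)$, halve $\phi$ along a coordinate with the largest score and repeat on both halves.
>
> **Prediction:** among the nodes containing $\mathbf x$, find one with the smallest $U$ and return its treatment $\hat t$.

We also study an exhaustive counterpart. It uses the unbiased value estimate of [1], with costs subtracted:
$$\hat V(h)=\frac1n\sum_{i=1}^n\left[\frac{Y^{(i)}\,\mathbb I\{T^{(i)}=h(\mathbf X^{(i)})\}}{p_{T^{(i)}}}-c_{h(\mathbf X^{(i)})}\right].$$
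Set $B=4+1/p$. The *value-maximizing tree* maximizes $\hat V(h)-\lambda|h|$ over dyadic trees, where
$$\lambda=\frac{2B^2\log(8dK)}{\eta n},\qquad \eta=\Big(\frac{\log(8dK)}n\Big)^{1/(r+2)}.\tag{2}$$
Our analysis is unchanged if the depth is limited to $\log_2 n$. For fixed $d$, the dynamic program of [11] then finds this tree in nearly linear time.

## III. Examples

### A. A Two-Dimensional Plateau

Let $\mathbf X$ be uniform on the square, $K=2$ and $m_2-m_1=(x_1+x_2-3/2)/4$. Treatment 2 is optimal on one eighth of the square. After any single split, however, $x_1+x_2$ has mean below $3/2$ in both children. Every split of the root thus has population CTS gain zero. The same plateau is known for misclassification error [19], and it is our reason for taking $A>1$.

### B. The Block Model

Let $\mathbf X$ be uniform, let $r$ be even, and let $J_1,\dots,J_K$ be disjoint sets of $r/2$ coordinates. The *block model* is
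$$\mu_t(\mathbf x)=f(\mathbf x)+a\sum_{j\in J_t}x_j,\qquad 0<a\le1,\tag{3}$$
where $f$ is any measurable baseline keeping the means in $[0,1]$. For $r=2$ this is, up to scaling, the mean structure of the synthetic benchmark in [1], [2]. In that case our results give the following comparison for uniformly distributed costs.

| | Splitting for the decision | Splitting for the effects |
|---|---|---|
| Leaves for regret $\varepsilon$ | $O(\varepsilon^{-1/2})$ on average | $\Omega(\varepsilon^{-K/2})$ |
| Regret from $n$ samples | $O(n^{-1/2})$, one tree | $\Omega(n^{-4/K})$, honest forest |

The first row is a separation for every $K\ge2$, and the second for every $K\ge9$.

## IV. Regret Analysis

### A. Assumptions

Fix an integer $r\ge2$. Let $S_{st}$ be the set of coordinates on which $\tau_{st}$ depends, and let $S=\bigcup_{s,t}S_{st}$. These sets are unknown.

**Assumption 1 (sparse contrasts).** For all $s,t$, we have $|S_{st}|\le r$ and
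$$|\tau_{st}(\mathbf x)-\tau_{st}(\mathbf x')|\le\sum_{j\in S_{st}}|x_j-x_j'|.$$

The baseline shared by the treatments may be discontinuous and may depend on all features.

**Assumption 2 (generic costs).** The cost vector is fixed, or random and independent of the data. The vector $(m_t(\mathbf Z)-m_1(\mathbf Z))_{t=2}^K$ has a density bounded by $\rho$, both for an independent $\mathbf Z\sim P_X$ and for an independent uniform $\mathbf Z$.

If $\mathbf c$ has a bounded density, Assumption 2 holds for *every* $\mu$ and $P_X$, as one sees by conditioning on $\mathbf Z$. In the block model it also holds for every fixed $\mathbf c$, including $\mathbf c=0$, with $\rho=a^{-(K-1)}$. It is a multi-treatment version of the margin condition used in [16]. Expectations below include the costs.

### B. Recursive Partitioning

For $j\in S$ define
$$\gamma_j(\mathbf x)=\min\big\{\max(\Delta_s(\mathbf x),\Delta_t(\mathbf x)):\ j\in S_{st}\big\},\qquad \Pi(\mathbf x)=\prod_{m=3}^K\Delta_{(m)}(\mathbf x)^{r/2}.$$
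Feature $j$ is irrelevant to comparisons among the treatments whose gaps at $\mathbf x$ are below $\gamma_j(\mathbf x)$. This suggests that a tree need not resolve it much more finely than $\gamma_j(\mathbf x)$. The first lemma shows that a tree respecting this limit has large leaves.

**Lemma 1.** Under Assumption 1, $|S|\le Kr/2$. Moreover, let $0<\kappa\le1/5$ and $0<u\le5$. Suppose that a box $\phi$ is cut only in coordinates of $S$, and that $w_j\ge\kappa\max(\gamma_j(\mathbf x),u)$ in each cut coordinate. Then
$$|\phi|\ge\kappa^{Kr/2}\max(\Delta_{(2)}(\mathbf x),u)^r\,\Pi(\mathbf x).$$

*Proof.* See Appendix A.

The factor $\Pi$ is the price of the treatments ranked third and below. The second lemma shows that on average it changes only the constant.

**Lemma 2.** Let Assumption 2 hold, and evaluate $\Delta_{(2)}$ and $\Pi$ at either choice of $\mathbf Z$. Let $q\ge0$ be a random variable and $\theta>0$ a number.

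(a) If $q\max(\Delta_{(2)},q)^r\,\Pi\le\theta$ almost surely, then $\mathbb Eq\le C\theta^{2/(r+1)}$.

(b) If $q^{r+2}\Pi\le\theta$ and $q\in\{0\}\cup[\Delta_{(2)},\infty)$ almost surely, then $\mathbb Eq\le C\theta^{2/(r+2)}$.

*Proof.* See Appendix B.

**Theorem 1.** Under Assumptions 1 and 2, for every $\lambda\in(0,1]$ there is a dyadic tree $h_{\mathbf c}$, depending on the costs, such that
$$\mathbb E\big[\mathcal R(h_{\mathbf c})+\lambda|h_{\mathbf c}|\big]\le C\lambda^{2/(r+1)}.$$
Consequently, for every $L\ge1$ there is such a tree with $\mathbb E|h_{\mathbf c}|\le L$ and $\mathbb E\mathcal R(h_{\mathbf c})\le CL^{-2/(r-1)}$.

*Proof.* See Appendix C.

### C. Trees That Split for the Decision

**Theorem 2.** Under Assumptions 1 and 2, the value-maximizing tree $h_n$ satisfies
$$\mathbb E\mathcal R(h_n)\le C\Big(\frac{\log(2d)}n\Big)^{2/(r+2)}.$$

*Proof.* See Appendix D.

For the greedy algorithm, variation within a node must be visible to a single split. We use a supremum-norm analogue of the sufficient impurity decrease condition of [14].

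**Assumption 3 (marginal signal).** The features are uniform. There is $\Lambda\ge1$ such that every contrast $\tau$ and every dyadic box $\phi$ satisfy
$$\sup_{\mathbf x\in\phi}|\tau(\mathbf x)-\bar\tau(\phi)|\le\Lambda\max_j|\bar\tau(\phi_j^+)-\bar\tau(\phi)|.$$

To check this condition, rescale $\phi$ to the unit cube. The difference on the right becomes $\int\min(x_j,1-x_j)\,\partial_j\tau\,d\mathbf x$. This shows that the condition holds in the following cases.

- Linear contrasts, including those of the block model, satisfy it with $\Lambda=2r$.
- If each relevant partial derivative has a fixed sign and magnitude in $[\sigma_1,\sigma_2]$, it holds with $\Lambda=4r\sigma_2/\sigma_1$.
- Polynomials that are monotone in each coordinate satisfy it with $\Lambda$ depending only on $r$ and the degree, because all norms on polynomials of bounded degree are equivalent.

Let $G_j$ be the score (1) computed with $v_t=\bar m_t$ in place of $\hat v_t$, and let $G=\max_jG_j$. Unlike the CTS gain, the amplified gain is small only when a good treatment has been found.

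**Lemma 3.** Let Assumptions 1 and 3 hold and let $A\ge\Lambda$. In a dyadic box $\phi$, let $b$ maximize $v_t(\phi)$ and put $g_t=v_b(\phi)-v_t(\phi)$.

(a) For all $t$ and all $\mathbf x\in\phi$, we have $\Delta_t(\mathbf x)\le2g_t+4G$.

(b) If $G_j>0$, there is a treatment $t$ with $j\in S_{tb}$ and $g_t+G_j\le Aw_j/4$.

*Proof.* See Appendix E.

**Theorem 3.** Let Assumptions 1 and 3 hold, and let $h_n$ be the output of ACTS with $A\ge\Lambda$. With probability at least $1-C/n$, simultaneously for all $\mathbf c$ and all $\mathbf x$,
$$\Delta_{h_n(\mathbf x)}(\mathbf x)\le\min_{\text{nodes }\phi\ni\mathbf x}U(\phi),\qquad \Delta_{h_n(\mathbf x)}(\mathbf x)^{r+2}\,\Pi(\mathbf x)\le C\,\frac{\log(nd)}n.\tag{4}$$
If Assumption 2 also holds, then
$$\mathbb E\mathcal R(h_n)\le C\Big(\frac{\log(nd)}n\Big)^{2/(r+2)}.$$

*Proof.* See Appendix F.

No method of any kind has a better exponent.

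**Theorem 4.** Let $K\ge2$ and $d\ge r$, and let $\mathbf c$ be uniform on $[0,4]^K$. For every algorithm and every $n$, there is a model satisfying Assumptions 1–3 with $\Lambda=12r$ on which $\mathbb E\mathcal R(h_n)\ge n^{-2/(r+2)}/C$.

*Proof.* See Appendix G.

### D. Trees and Forests That Split for the Effects

**Definition 1.** A partition into boxes is *cost-blind* if it is constructed without reference to $\mathbf c$.

This includes every criterion that uses responses only through differences between the children's treatment means, or through residuals around those means. Such a criterion gives the same partition for $Y-c_T$ as for $Y$.

**Definition 2.** In a *cost-blind honest forest*, each tree divides the sample at random, possibly stratified by treatment, into an approximation set and an estimation set. It builds a cost-blind partition from the first set. In each leaf it predicts $\mu_t$ by the mean response under $t$ in the second set. If there is no such sample, it uses any value in $[0,1]$ not depending on $\mathbf c$. The forest averages these predictions, subtracts the costs and selects a maximizer. It is *populated* if, for each tree, the leaf of a random test point lacks estimation samples of some treatment with probability at most $1/n$.

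This is the architecture of [2] with an effect-based criterion. The number of trees, the split locations and the subsample sizes are unrestricted. The forests of [4] normalize their weights differently and are not literally covered.

**Theorem 5.** Consider the block model (3), with $\mathbf c$ uniform on $[0,4]^K$.

(a) A rule that is constant on each box of a cost-blind partition with at most $L$ boxes has expected regret at least $L^{-4/(Kr)}/C$. This holds even if its labels are chosen with knowledge of $\mu$ and $\mathbf c$.

(b) If $K\ge3$ and $n\ge C$, every populated cost-blind honest forest has expected regret at least $n^{-8/(Kr)}/C$.

*Proof.* See Appendix H.

The approximation bound behind (a) is of the kind proved for additive regression in [17]. The factor of two between the exponents in (a) and (b) reflects the bias reduction by averaging studied in [18].

## V. Conclusion

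With many treatments, the distinction drawn in [2] between selecting treatments and estimating their effects changes the rate of convergence. A partition built for estimation must resolve the effect modifiers of all treatments everywhere. A partition built for the decision pays, in its exponent, for only two treatments. We have not established this rate for unamplified CTS or UCTS, or for greedy splitting with dependent features, and we have not evaluated ACTS empirically.

## VI. Appendices

We use two standard inequalities. By Hoeffding's inequality, the mean of $N$ independent variables in $[0,1]$ deviates from its expectation by more than $\nu$ with probability at most $2e^{-2N\nu^2}$. By Bernstein's inequality, the mean $\bar W$ of $n$ independent copies of a variable $W$ with $|W|\le B$ satisfies
$$|\bar W-\mathbb EW|\le\sqrt{2y\,\mathbb EW^2/n}+4By/(3n)\tag{5}$$
with probability at least $1-2e^{-y}$.

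### A. Proof of Lemma 1

For each $j$, the relation $j\notin S_{st}$ is an equivalence relation on treatments, because $\tau_{st'}=\tau_{st}+\tau_{tt'}$.

Take any $m\ge2$ treatments. If $j$ enters a contrast between two of them, the relation divides them into at least two classes. Then $j$ enters at least $m-1$ of their $\binom m2$ contrasts. Each contrast has at most $r$ coordinates, so the number of such $j$ is at most
$$r\binom m2\Big/(m-1)=mr/2.$$
Taking $m=K$ gives $|S|\le Kr/2$.

Now rank the treatments by their gaps at $\mathbf x$. For $j\in S$, let $m(j)$ be the smallest $m$ such that $j$ enters a contrast among the top $m$ treatments. Then $\gamma_j=\Delta_{(m(j))}$, and $N_m=\#\{j:m(j)\le m\}$ is at most $mr/2$.

Put $\beta_m=-\log(\kappa\max(\Delta_{(m)},u))$ for $2\le m\le K$, and $\beta_{K+1}=0$. This sequence is nonnegative and nonincreasing. Every $j\in S$, cut or not, satisfies $-\log w_j\le\beta_{m(j)}$. Hence
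$$-\log|\phi|\le\sum_{m=2}^KN_m(\beta_m-\beta_{m+1})\le\frac r2\sum_{m=2}^Km(\beta_m-\beta_{m+1})=r\beta_2+\frac r2\sum_{m=3}^K\beta_m.$$
Exponentiate, and use $\max(\Delta_{(m)},u)\ge\Delta_{(m)}$ for $m\ge3$. ∎

### B. Proof of Lemma 2

For each ranking of the treatments, the vector $(\Delta_{(2)},\dots,\Delta_{(K)})$ is the image of the vector in Assumption 2 under a linear map of determinant $\pm1$. It therefore has a density bounded by $K!\rho$ on $[0,5]^{K-1}$. We integrate over $\Delta_{(2)}$ first, holding the other gaps fixed.

(a) With $z=(\theta/\Pi)^{1/(r+1)}$, we have $q\le\min(z,\ z^{r+1}\Delta_{(2)}^{-r})$. Since $r\ge2$, the integral of this bound over $\Delta_{(2)}>0$ is at most $2z^2$. Thus
$$\mathbb Eq\le2K!\rho\,\theta^{2/(r+1)}\Big(\int_0^5y^{-r/(r+1)}dy\Big)^{K-2}.$$

(b) With $z=(\theta/\Pi)^{1/(r+2)}$, we have $q\le z\,\mathbb I\{\Delta_{(2)}\le z\}$. Thus
$$\mathbb Eq\le K!\rho\,\theta^{2/(r+2)}\Big(\int_0^5y^{-r/(r+2)}dy\Big)^{K-2}.$$
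Both integrals are finite. ∎

### C. Proof of Theorem 1

*Construction.* Fix $\mathbf c$. Call $j\in S$ *active* in $\phi$ if $\gamma_j(\mathbf z)\le rw_j$ for some $\mathbf z\in\phi$. Let $M(\phi)$ be the largest side length among active coordinates, or $0$ if there are none. If $M(\phi)|\phi|>\lambda$, halve $\phi$ along an active coordinate of length $M(\phi)$. Otherwise make $\phi$ a leaf and assign it a treatment that is optimal at its center.

All leaves have volume greater than $\lambda/2$, so the process ends. A coordinate active in a child is active in its parent, so $M$ does not increase along a path.

*Gaps within a node.* Let $\mathbf z,\mathbf x\in\phi$, let $b$ be optimal at $\mathbf z$, and write $M=M(\phi)$. Fix a treatment $s$ and put $u=\Delta_s(\mathbf z)$. Every $j\in S_{sb}$ has $\gamma_j(\mathbf z)\le u$. So either $j$ is active and $w_j\le M$, or it is inactive and $w_j<u/r$.

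By Assumption 1, $\tau_{sb}$ varies by at most $rM+u$ on $\phi$. Since $m_s(\mathbf z)-m_b(\mathbf z)=-u$,
$$-2u-rM\le m_s(\mathbf x)-m_b(\mathbf x)\le rM.$$
The right inequality holds for every $s$. Using it first, and then the left inequality, gives
$$\Delta_b(\mathbf x)\le rM,\qquad \Delta_s(\mathbf x)\le2\Delta_s(\mathbf z)+2rM.\tag{6}$$

Suppose $\phi$ is split along $j$, and take $\mathbf z$ to be a point witnessing that $j$ is active. By (6), $\gamma_j(\mathbf x)\le2\gamma_j(\mathbf z)+2rM\le4rM$ for all $\mathbf x\in\phi$. The new side length $M/2$ is therefore at least $\gamma_j(\mathbf x)/(8r)$.

*Leaves.* Let $\phi$ be the leaf containing $\mathbf x$ and put $q(\mathbf x)=\lambda/|\phi|$. If $\phi$ is the root, then $q\le1$. Otherwise its parent has $M>q/2$, and so does every earlier ancestor. In that case $q<2$ and every cut side of $\phi$ exceeds $q/4$.

In both cases Lemma 1 applies with $\kappa=1/(8r)$ and $u=q$, giving
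$$q\max(\Delta_{(2)},q)^r\,\Pi\le(8r)^{Kr/2}\lambda.$$
By (6) and the stopping rule, the assigned treatment has gap at most $rM(\phi)\le rq(\mathbf x)$ at $\mathbf x$. Therefore
$$\mathcal R(h_{\mathbf c})\le r\int q\,dP_X,\qquad \lambda|h_{\mathbf c}|=\int q(\mathbf x)\,d\mathbf x.$$
Lemma 2(a) bounds the expectation of each integral by $C\lambda^{2/(r+1)}$.

For the last claim, choose $\lambda$ so that $C\lambda^{-(r-1)/(r+1)}=L$. If $L<C$, use a single leaf and enlarge the constant. ∎

### D. Proof of Theorem 2

We combine Theorem 1 with a standard penalization argument, as in [10], [11]. We may assume $\eta\le1$ and $\lambda\le1$, since otherwise the claim follows from $\mathcal R\le5$.

Fix $\mathbf c$ and an optimal rule $h^*$, and put $\pi=P_X(\Delta_{(2)}\le\eta)$. Let $W(h)$ be a summand of $\hat V(h^*)-\hat V(h)$. It has mean $\mathcal R(h)$, is bounded by $B$ in absolute value, and vanishes where $h=h^*$. Where $h\ne h^*$, the gap of $h$ is at least $\Delta_{(2)}$. Hence
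$$\mathbb EW(h)^2\le B^2\big(\pi+\mathcal R(h)/\eta\big).$$
By (5) and the arithmetic-geometric mean inequality, with probability at least $1-2e^{-y}$,
$$|\bar W(h)-\mathcal R(h)|\le\tfrac12\mathcal R(h)+\tfrac12\eta\pi+\frac{2B^2y}{\eta n}.$$

There are at most $(4dK)^L$ dyadic trees with $L$ leaves. Take $y=|h|\log(8dK)+z$ with $z>0$ and apply a union bound. With probability at least $1-2e^{-z}$, all trees satisfy
$$|\bar W(h)-\mathcal R(h)|\le\tfrac12\mathcal R(h)+\lambda|h|+\xi,\qquad \xi=\tfrac12\eta\pi+\lambda z.$$
The tree $h_n$ minimizes $\bar W(h)+\lambda|h|$. On this event, for every $h$,
$$\tfrac12\mathcal R(h_n)\le\bar W(h_n)+\lambda|h_n|+\xi\le\tfrac32\mathcal R(h)+2\lambda|h|+2\xi.$$

Integrate the tail bound over $z$ and average over $\mathbf c$. The density bound in Appendix B gives $\mathbb E\pi\le C\eta$, so
$$\mathbb E\mathcal R(h_n)\le4\,\mathbb E\min_h\big[\mathcal R(h)+\lambda|h|\big]+C\eta^2+8\lambda.$$
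By (2), $\lambda=2B^2\eta^{r+1}$. Theorem 1 now bounds the right side by $C\eta^2$.

The comparison tree from Theorem 1 has leaves of volume greater than $\lambda/2\ge1/n$. This justifies the depth limit mentioned in Section II. ∎

### E. Proof of Lemma 3

Put $e_{tj}=\bar\tau_{tb}(\phi_j^+)-\bar\tau_{tb}(\phi)$. The average over $\phi$ is the mean of the averages over its two halves. Subtracting the term of treatment $b$ inside each maximum of (1) therefore gives
$$G_j=\tfrac12\max_t(Ae_{tj}-g_t)+\tfrac12\max_t(-Ae_{tj}-g_t).$$
Both maxima are nonnegative, as $t=b$ shows. Hence
$$G_j\le\max_t(A|e_{tj}|-g_t)\le2G_j.\tag{7}$$

(a) By (7), $A|e_{tj}|\le g_t+2G$ for all $t$ and $j$. The average of $m_t-m_b$ over $\phi$ is $-g_t$. Assumption 3 and $A\ge\Lambda$ then give
$$-2g_t-2G\le m_t(\mathbf x)-m_b(\mathbf x)\le2G\qquad(\mathbf x\in\phi).$$
The right inequality, applied to every $t$, yields $\Delta_b(\mathbf x)\le2G$. Adding the left inequality yields the claim.

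(b) By (7), some $t$ satisfies $A|e_{tj}|\ge g_t+G_j>0$. Since $e_{tj}\ne0$, we have $j\in S_{tb}$. The two halves are translates of each other by $w_j/2$, so Assumption 1 gives $|e_{tj}|\le w_j/4$. ∎

### F. Proof of Theorem 3

*Concentration.* Let $\mathcal E$ be the event that
$$|\hat y_t(\psi)-\bar\mu_t(\psi)|\le\nu(\phi)$$
for all $t$, all dyadic $\phi$ cut only in $S$, and all $\psi\in\{\phi,\phi_1^\pm,\dots,\phi_d^\pm\}$. This event does not involve $\mathbf c$. The inequality is automatic when $\nu(\phi)\ge1$.

Suppose $\nu=\nu(\phi)<1$, and let $N$ be the binomial number of samples in $\psi$ with treatment $t$. We have $1-e^{-2\nu^2}\ge0.8\nu^2$ and $|\psi|\ge|\phi|/2$. By Hoeffding's inequality, the failure probability for this $t$ and $\psi$ is at most
$$2\,\mathbb Ee^{-2N\nu^2}\le2\exp\{-np|\psi|(1-e^{-2\nu^2})\}\le2(nd)^{-4}.$$
Boxes with $\nu<1$ have volume at least $1/n$, so at most $n(1+\log_2n)^{Kr/2}$ of them are cut only in $S$. A union bound gives $\mathbb P(\mathcal E^c)\le C/n$. We work on $\mathcal E$ from now on.

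*Certificates.* Let $\phi$ be a node cut only in $S$. By (1),
$$|\hat G_j-G_j|\le(A-1)\nu+A\nu+\nu=\epsilon\qquad\text{for all }j.$$
Also $g_{\hat t}\le2\nu\le\epsilon$. Lemma 3(a) gives
$$\Delta_{\hat t(\phi)}(\mathbf x)\le2\epsilon+4(\hat G+\epsilon)=U(\phi)\qquad(\mathbf x\in\phi).\tag{8}$$

*Splits.* Suppose this node is split along $j$. Then $\epsilon<\hat G/2$, so
$$G_j>\hat G/2>0,\qquad G<3\hat G/2,\qquad U(\phi)<7\hat G.$$
Lemma 3(b) provides $t$ with $j\in S_{tb}$ and $g_t+\hat G/2\le Aw_j/4$. In particular $j\in S$. By induction every node is cut only in $S$, and (8) proves the first bound in (4).

The same inequality gives $U(\phi)\le4Aw_j$. By Lemma 3(a), every $\mathbf x\in\phi$ also satisfies
$$\gamma_j(\mathbf x)\le\max(\Delta_t(\mathbf x),\Delta_b(\mathbf x))\le2g_t+6\hat G\le3Aw_j.$$
The new side length therefore obeys
$$\frac{w_j}2\ge\frac{\max(\gamma_j(\mathbf x),U(\phi))}{8A}.\tag{9}$$

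*Leaves.* Fix $\mathbf x$ and suppose $q=\Delta_{h_n(\mathbf x)}(\mathbf x)>0$. Then $\Delta_{(2)}(\mathbf x)\le q\le5$, and $q$ is at most the certificate of every node on the path of $\mathbf x$.

Let $\psi$ be the leaf of $\mathbf x$. Apply (9) to the last split in each cut coordinate of $\psi$. Lemma 1, with $\kappa=1/(8A)$ and $u=q$, gives
$$|\psi|\ge(8A)^{-Kr/2}q^r\,\Pi(\mathbf x).$$
The termination rule gives $q\le U(\psi)\le14\epsilon(\psi)$, and hence $q^2|\psi|\le C\log(nd)/n$. Together these prove the second bound in (4).

Finally, apply Lemma 2(b) to $q\,\mathbb I_{\mathcal E}$ at an independent test point. The complement of $\mathcal E$ adds at most $5\,\mathbb P(\mathcal E^c)\le C/n$ to the expected regret. ∎

### G. Proof of Theorem 4

We use Assouad's method, as in [16]. Let $\delta=1/\lceil n^{1/(r+2)}\rceil$. Divide the space of the first $r$ coordinates into $\delta^{-r}$ cubes $Q$ with side $\delta$ and centers $\mathbf z_Q$. Norms below refer to these coordinates. For signs $\omega_Q=\pm1$, take uniform features and Bernoulli responses with $\mu_t=1/2$ for $t\ge2$ and
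$$\mu_1(\mathbf x)=\frac12+\frac1{8r}\Big[\sum_{j\le r}x_j+\frac12\sum_Q\omega_Q\big(\delta/2-\|\mathbf x-\mathbf z_Q\|_\infty\big)_+\Big].$$
The bracket is Lipschitz, with partial derivatives in $[1/2,3/2]$ for $j\le r$. So Assumptions 1 and 3 hold with $\Lambda=12r$. Assumption 2 holds because the costs are uniform.

Let $Q'=\{\|\mathbf x-\mathbf z_Q\|_\infty\le\delta/(32r)\}$. Let $E_Q$ be the event that
$$c_2\in[1,2],\qquad \Big|8r(c_1-c_2)-\sum_{j\le r}z_{Q,j}\Big|\le\frac\delta{32},\qquad c_t\in[3,4]\ \ (t\ge3).$$
Then $|Q'|\ge\delta^r/C$ and $\mathbb P(E_Q)\ge\delta/C$.

On $Q'$ the bump inside the bracket has magnitude at least $\delta/8$. Hence on $E_Q$, for $\mathbf x\in Q'$, the difference $m_1-m_2$ has sign $\omega_Q$ and magnitude at least $\delta/(128r)$. Also $m_t\le m_2$ for $t\ge3$. A rule therefore loses at least $\delta/(128r)$ at $\mathbf x$ whenever $\mathbb I\{h_n(\mathbf x)=1\}\ne\mathbb I\{\omega_Q=1\}$.

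All means lie in $[1/4,3/4]$, and flipping $\omega_Q$ changes $\mu_1$ by at most $\delta/(16r)$ on a set of volume $\delta^r$. The Kullback–Leibler divergence between the two laws of the data is thus at most $n\delta^{r+2}\le1$. Draw the signs independently and uniformly. By Pinsker's inequality, every test of $\omega_Q$ errs with probability at least $(1-2^{-1/2})/2>1/8$.

Summing over cubes, the regret averaged over the signs is at least $\delta^{-r}\cdot\delta^r\cdot\delta\cdot\delta/C=\delta^2/C$. Some choice of signs attains this bound. ∎

### H. Proof of Theorem 5

*From estimation error to regret.* Fix $\mathbf x$, and let $\hat\mu\in[0,1]^K$ be a prediction that does not depend on $\mathbf c$. Let $s$ maximize and $t$ minimize the coordinates of $\hat\mu-\mu$, and put $e=(\hat\mu_s-\hat\mu_t)-(\mu_s-\mu_t)$. If $e>0$, consider the costs with
$$c_t\in[1,2],\qquad \mu_s-\mu_t+e/2<c_s-c_t<\hat\mu_s-\hat\mu_t,$$
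and with all other costs in $(3,4]$. They lie in $[0,4]^K$ and have probability $4^{-K}e/2$. For these costs, maximizing $\hat\mu-\mathbf c$ selects $s$, whose gap exceeds $e/2$.

Let $\mathbf u$ and $\hat{\mathbf u}$ be the vectors $\mu$ and $\hat\mu$ centered across treatments. Then $|\mathbf u-\hat{\mathbf u}|^2\le Ke^2$. With the norm of $L^2([0,1]^d;\mathbb R^K)$, we obtain
$$\mathbb E\mathcal R\ge\frac{4^{-K-1}}K\,\mathbb E\|\mathbf u-\hat{\mathbf u}\|^2.\tag{10}$$

*One partition.* Let $P$ be the orthogonal projection that averages over the boxes of a partition, and put $D=Kr/2=|S|$. The baseline $f$ cancels from $\mathbf u$, and the coordinates are independent within a box. Therefore
$$\langle\mathbf u,\mathbf u-P\mathbf u\rangle=\|\mathbf u-P\mathbf u\|^2=\Big(1-\frac1K\Big)\frac{a^2}{12}\sum_\phi|\phi|\sum_{j\in S}w_j^2\ge\frac{a^2}{24}\sum_\phi|\phi|^{1+2/D},\tag{11}$$
where we used $\max_{j\in S}w_j\ge|\phi|^{1/D}$.

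(a) The best labels are those obtained from $\hat\mu=P\mu$. By Jensen's inequality, $\sum_\phi|\phi|^{1+2/D}\ge L^{-2/D}$. Now combine (10) and (11).

(b) Consider one tree, with projection $P_k$ and centered prediction $\hat{\mathbf u}_k$. A leaf of volume at most $1/(2n)$ contains no estimation sample with conditional probability at least $1/2$. Since the forest is populated, a test point falls in such a leaf with probability at most $2/n$. By (11),
$$\mathbb E\langle\mathbf u,\mathbf u-P_k\mathbf u\rangle\ge\frac{a^2}{24}\Big(1-\frac2n\Big)(2n)^{-2/D}.$$

Next, condition on the partition, the division of the sample, the treatments, and the set of estimation samples that fall in a given leaf. If all treatments are present, the predictions are unbiased for the leaf averages of $\mu$. Otherwise each prediction is off by at most $1$. Since $\sum_tu_t=0$ and $|u_t|\le1$, it follows that
$$|\mathbb E\langle\mathbf u,\hat{\mathbf u}_k-P_k\mathbf u\rangle|\le K/n.$$

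As $D\ge3$, for large $n$ every tree satisfies $\mathbb E\langle\mathbf u,\mathbf u-\hat{\mathbf u}_k\rangle\ge n^{-2/D}/C$. This inequality is preserved by averaging, so it also holds for the forest prediction $\hat{\mathbf u}$. The Cauchy–Schwarz inequality and $\|\mathbf u\|^2\le K$ give $\mathbb E\|\mathbf u-\hat{\mathbf u}\|^2\ge n^{-4/D}/C$. Substituting into (10) completes the proof. ∎
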